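\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Near-Optimal Cyclic Acceleration for Every Block Order\\ in Composite Convex Optimization}
\author{Claude}
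\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic methods read the gradient one block at a time, in a fixed order. The accelerated cyclic method A-CODER of Lin, Song, and Diakonikolas has error $O(L/K^2)$ after $K$ cycles, but its constant $L$ is never below the ordinary Lipschitz constant of the gradient. Its guarantee therefore shows no advantage over full-gradient methods. We replace $L$ by a constant $L_*$, defined by a shortest-path problem on the Schur complements of a smoothness matrix. With $m$ blocks, $L_*$ is always $O(L)$ and can be smaller by a factor of order $m^2$. We give a method for composite convex problems that follows any prescribed order and attains the accelerated complexity for $L_*$ up to a factor $O(1+\log m)$, with or without strong convexity. It uses randomness only to decide how many consecutive blocks are read at the same point. A deterministic variant obtains the square root of the speedup. We also prove a lower bound with the same constant $L_*$, for every smoothness matrix and every order, against all randomized cyclic methods on high-dimensional blocks.
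\end{abstract}

\section{Introduction}

Block coordinate methods solve large problems while asking for only part of the gradient at a time. When blocks are sampled at random, accelerated versions can provably use fewer partial derivatives than the fast gradient method \citep{nesterov2012,fercoq2015,allenzhu2016}. Software often visits the blocks in a fixed cyclic order instead \citep{friedman2010}. For a fixed order, the general theory has mostly been about limiting the loss relative to full-gradient methods.

\citet{beck2013} gave an accelerated cyclic method for smooth problems that loses a factor $\sqrt m$, where $m$ is the number of blocks. \citet{sunye2021} showed that plain cyclic coordinate descent can be much slower than its randomized counterpart. \citet{song2021} introduced gradient extrapolation together with a Lipschitz condition that assigns a matrix $\mQ^j$ to each block. Building on this, \citet[Theorem~1]{lin2023} proved that their method A-CODER needs
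\begin{equation}\label{eq:old}
O\Big(\min\Big\{\sqrt{L/\epsilon}\,R,\ \sqrt{L/\gamma}\,\log(LR^2/\epsilon)\Big\}\Big)
\end{equation}
cycles to reach error $\epsilon$ on composite convex problems. Here $R$ is the initial distance to a solution, $\gamma\le L$ is the strong convexity modulus, and $L$ is a scalar summary of the matrices $\mQ^j$. This lowers the worst-case loss to $m^{1/4}$.

By Lemma~1 of the same paper, however, the gradient is $L$-Lipschitz. Hence \eqref{eq:old} is never better than the bound for FISTA \citep{beck2009}, and removing the remaining dependence on $m$ would only produce a tie. We ask how much can be \emph{gained} from reading the blocks in a given cyclic order.

\subsection{Contributions}

The problem is
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d}\ \bar f(x)=f(x)+g(x),
\end{equation}
with $f$ convex and smooth with respect to a matrix $\mM$, and $g$ convex with an available proximal operator. The assumptions of \citet{lin2023} supply such a matrix with $\Lambda:=\|\mM\|\le2L$ (Lemma~\ref{lem:reduction}).

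For a set $W$ of blocks, let $\lambda(W)$ be the norm of the Schur complement of $\mM$ that remains after $W$ is eliminated. It measures the curvature that the blocks in $W$ cannot see. Label the blocks in the order of their visits, and define
\begin{equation}\label{eq:Lstar}
\frac1{\sqrt{L_*}}=\min_{0=c_0<c_1<\dots<c_N=m}\ \sum_{i=1}^N\frac1{\sqrt{\lambda(\{c_{i-1}+1,\dots,c_i-1\})}},
\qquad \rho=\sqrt{\frac{\Lambda}{L_*}}.
\end{equation}
The minimum is over integer sequences of any length, with $1/0=\infty$. We always have $1\le\rho\le m$. We show that $\rho$ is, up to a logarithm, the best possible speedup over full-gradient methods.

\paragraph{Upper bound.} Put $\chi=\ln(2+\Lambda R^2/\epsilon)$. Our method, A-SCAN, reaches expected error $\epsilon$ in
\begin{equation}\label{eq:new}
O\Big(\chi+\ln(e\rho)\min\Big\{\sqrt{L_*/\epsilon}\,R,\ \sqrt{L_*/\gamma}\,\chi\Big\}\Big)
\end{equation}
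expected cycles (Theorem~\ref{thm:main}). The leading term improves on \eqref{eq:old} by a factor $\Omega(\rho/\ln(e\rho))$, which can be of order $m/\log m$. The number of proximal steps stays within \eqref{eq:old}, and $g$ need not be block separable.

\paragraph{Deterministic bound.} Without randomness, the leading term can still be reduced by a factor $\Omega(\sqrt\rho/\ln(e\rho))$ (Theorem~\ref{thm:det}).

\paragraph{Lower bound.} Fix any $\mM$ and any order, and replace each coordinate by sufficiently many copies. This does not change $L_*$. On the resulting class, every randomized cyclic method has worst-case error $\Omega(L_*R^2/K^2)$ after $K$ cycles. A corresponding bound holds for $\gamma>0$ (Theorem~\ref{thm:lower}). Every full-gradient method has error $\Omega(\Lambda R^2/K^2)$ on the same class.

\medskip
Like \eqref{eq:old}, these bounds count block gradients. Our methods take $\mM$ as input and solve linear systems with its principal submatrices. They access $f$ cyclically, but an iteration may change every coordinate.

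\subsection{Further Discussion of Related Work}

For unaccelerated cyclic descent, \citet{sunhong2015} and \citet{li2018} reduced the loss to a polylogarithmic factor when the smooth part is quadratic. \citet{gurbuzbalaban2017} identified classes of quadratics on which the cyclic order is asymptotically faster than random sampling. More recently, \citet{kamri2025} proved lower bounds for particular cyclic schemes and gave numerical evidence that standard coordinate acceleration deteriorates under a cyclic order. \citet{wei2026} developed an adaptive cyclic method for variational inequalities. We do not know of an earlier characterization of the complexity of \eqref{eq:P} for a given smoothness matrix and a given order.

Several of our tools are known. We track the gradient by projections, as in SEGA \citep{hanzely2018}; \citet{hanzely2020} accelerate a related randomized scheme for nonseparable regularizers. \citet{safaryan2021} use smoothness matrices to reconstruct compressed gradients, and \citet{tu2017} combine momentum with solves on principal submatrices. Our estimator uses the random truncation of \citet{rhee2015}. The variational description of Schur complements is that of shorted operators \citep{anderson1975}. The momentum steps follow the method of similar triangles \citep{gasnikov2018}, and the deterministic variant uses the outer loop of \citet{monteiro2013}. The lower bound adapts the chain function of \citet{nesterov2004}, with random directions and flat regions as in \citet{woodworth2016}.

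What we add is the path constant \eqref{eq:Lstar}, a charging argument that bounds cycles by path length, and a weighted chain that realizes a shortest path. We also give a potential that accommodates $g$ without increasing the order of the iteration count.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} states the assumptions and compares the constants. Section~\ref{sec:alg} develops the algorithms, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

The coordinates of $\R^d$ are partitioned into blocks $1,\dots,m$, and $\nabla^{(j)}f$ is the part of $\nabla f$ in block $j$. Block indices are read modulo $m$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|x\|_\mM^2=x^T\mM x$. As usual, $\prox_{\eta g}(x)=\argmin_u\{\eta g(u)+\frac12\|u-x\|^2\}$ and $D_f(y,x)=f(y)-f(x)-\ip{\nabla f(x),y-x}$.

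A \emph{cyclic method} chooses a point at its $s$th query and receives $\nabla^{(s)}f$ at that point. A \emph{cycle} is $m$ queries. Thus a full gradient costs one cycle, and an iteration of A-CODER costs two. A \emph{scan} is a run of at most $m$ consecutive queries made at one point.

\paragraph{Problem definition.} We assume that \eqref{eq:P} has a minimizer $x^*$ and put $R=\|x_0-x^*\|$.

\begin{assumption}\label{as:g}
The function $g$ is proper, closed, and $\gamma$-strongly convex for some $\gamma\ge0$. Its proximal operator is available.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f:\R^d\to\R$ is convex and differentiable. For a known nonzero matrix $\mM\succeq0$, it is $\mM$-smooth: $D_f(y,x)\le\frac12\|y-x\|^2_\mM$ for all $x,y$.
\end{assumption}

In the upper bounds we take $\gamma\le\Lambda=\|\mM\|$, decreasing $\gamma$ if necessary.

\citet{lin2023} assume instead that
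\begin{equation}\label{eq:Q}
\|\nabla^{(j)}f(x)-\nabla^{(j)}f(y)\|\le\|x-y\|_{\mQ^j}\qquad\text{for all }j,x,y,
\end{equation}
and set $L^2=2\|\sum_j[(\mQ^j)_{\ge j}+(\mQ^j)_{\ge j+1}]\|$. The operation $(\cdot)_{\ge j}$ sets the rows and columns of the first $j-1$ blocks to zero. Their Lemma~1 shows that a convex $f$ satisfying \eqref{eq:Q} has an $L$-Lipschitz gradient. This holds for any labeling of the blocks, and it is the only property of $L$ that we use.

\begin{lemma}\label{lem:reduction}
Let $f$ be convex and satisfy \eqref{eq:Q} with $L>0$, and put $\mQ=\sum_j\mQ^j$. Then Assumption~\ref{as:f} holds with $\mM=\mQ^{1/2}$. It also holds with $\mM=2L\mQ^{1/2}(\mQ^{1/2}+L\mI)^{-1}$, which satisfies $\mM\preceq2\mQ^{1/2}$ and $\|\mM\|\le2L$.
\end{lemma}

For a quadratic with the smallest matrices $\mQ^j$ allowed by \eqref{eq:Q}, the matrix $\mQ^{1/2}$ is the Hessian.

\paragraph{Hidden curvature.} Let $\cR$ be the range of $\mM$, equipped with the inner product $\ip{r,r'}_*=r^T\mM^+r'$ and its norm $\|\cdot\|_*$. For a set $W$ of blocks, let $\mS_W$ be the pseudoinverse of the principal submatrix $\mM_{WW}$, padded with zeros. Put $\mP_W=\mM\mS_W$, so that $\mP_\emptyset=0$. The vector $\mP_Wr$ depends only on the entries of $r$ in $W$. Define
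\begin{equation}\label{eq:lambda}
\lambda(W)=\max\{\|r\|^2:\ r\in\cR,\ \|r\|_*\le1,\ r\text{ vanishes on }W\}.
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:f}:
\begin{enumerate}
\item[(a)] $\nabla f(y)-\nabla f(x)\in\cR$ and $\frac12\|\nabla f(y)-\nabla f(x)\|_*^2\le D_f(y,x)$ for all $x,y$.
\item[(b)] On $(\cR,\ip{\cdot,\cdot}_*)$, the map $\mP_W$ is the orthogonal projector whose kernel consists of the vectors that vanish on $W$. Hence $\|r-\mP_Wr\|^2\le\lambda(W)\|r\|_*^2$ for $r\in\cR$.
\item[(c)] $\lambda(W)=\|\mM-\mM\mS_W\mM\|$.
\end{enumerate}
\end{lemma}

As $W$ grows from the empty set to the set of all blocks, $\lambda(W)$ decreases from $\Lambda$ to $0$. For integers $c<c'$, define the length
\[
t(c,c')=\lambda(\{c+1,\dots,c'-1\})^{-1/2}.
\]
Then \eqref{eq:Lstar} says that $L_*^{-1/2}$ is the length of a shortest increasing path from $0$ to $m$. Every step has length at least $\Lambda^{-1/2}$, with equality for unit steps. This gives $1\le\rho\le m$.

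Table~\ref{tab} lists examples, which are verified in Appendix~\ref{app:prelim}. The second row is, up to scaling, the family that \citet{sunye2021} use to show that cyclic coordinate descent is slow. There $L_*=O(1)$ for every order, while $\Lambda>m$. The last two rows show that reordering alone can change $L_*$ by a factor $m^2/16$.

\begin{table}[ht]
\centering
\caption{Examples with scalar blocks and even $m\ge4$. The sets $I,J$ split the coordinates into equal halves. For the quadratic with Hessian $\mM$, the constant $L$ of A-CODER is at least $\Lambda$.}
\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
$\mM$ & Order & $\Lambda$ & $L_*$\\
\midrule
$\mI$ & any & $1$ & $1$\\
$\nu\mI+\one\one^T$, $0<\nu\le1$ & any & $m+\nu$ & $\Theta(\max\{\nu,1/m\})$\\
$\one_I\one_I^T+\one_J\one_J^T$ & all of $I$, then all of $J$ & $m/2$ & $m/8$\\
$\one_I\one_I^T+\one_J\one_J^T$ & alternating & $m/2$ & $2/m$\\
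\bottomrule
\end{tabular}
\end{table}

\section{Accelerated Cyclic Scanning}\label{sec:alg}

A-SCAN (Algorithm~\ref{alg}) keeps an estimate $p_k$ of the gradient. Each iteration resumes the cycle where the previous one stopped, and reads blocks until the hidden curvature falls below a random threshold. The analysis has three parts: a variance bound for the resulting estimator, a potential that absorbs this variance, and a bound on the number of cycles used.

\begin{algorithm}[ht]
\caption{Accelerated cyclic scanning (A-SCAN)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\mM$, $\gamma\in[0,\Lambda]$
\STATE $y_0=w_0=\prox_{g/\Lambda}(x_0-\nabla f(x_0)/\Lambda)$;\quad $p_0=\nabla f(y_0)$;\quad $v_0=x_0$;\quad $A_0=1/\Lambda$
\FOR{$k=1,2,\dots$}
\STATE $\sigma_k=1+\gamma A_{k-1}$;\quad $a_k=\frac1{24}\sqrt{A_{k-1}\sigma_k/\Lambda}$;\quad $A_k=A_{k-1}+a_k$;\quad $\tau_k=a_k/A_k$
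\STATE $x_k=(1-\tau_k)w_{k-1}+\tau_kv_{k-1}$
\STATE $D_k=\lfloor\log_4(1/(16\tau_k))\rfloor$;\quad $\theta_\ell=16^{-\ell-1}\Lambda$ for $0\le\ell<D_k$;\quad $\theta_{D_k}=0$
\STATE Let $W_\ell$ be the shortest run of upcoming blocks with $\lambda(W_\ell)\le\theta_\ell$, and let $W_{-1}=\emptyset$
\STATE Independently draw $N_k\in\{0,\dots,D_k\}$ with $\Pr[N_k\ge\ell]=4^{-\ell}$ for $0\le\ell\le D_k$
\STATE Scan $W_{N_k}$ at $x_k$; this gives $r_k:=\nabla f(x_k)-p_{k-1}$ on $W_{N_k}$
\STATE $q_k=p_{k-1}+\sum_{\ell=0}^{N_k}4^\ell(\mP_{W_\ell}-\mP_{W_{\ell-1}})r_k$
\STATE $d_k=\mS_{W_{N_k}}r_k$;\quad $s_k=\mM d_k$;\quad $p_k=p_{k-1}+s_k$
\STATE $v_k=\prox_{(a_k/\sigma_k)g}(v_{k-1}-(a_k/\sigma_k)q_k)$
\STATE $y_k=(1-\tau_k)y_{k-1}+\tau_kv_k$;\quad $w_k=(1-\tau_k)w_{k-1}+\tau_kv_k-\frac14d_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $A_{k-1}\ge1/\Lambda$ and $\gamma\le\Lambda$,
\begin{equation}\label{eq:tau}
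\tau_k\le a_k/A_{k-1}\le\sqrt2/24<1/16 .
\end{equation}
Thus $D_k\ge0$ and $16\tau_k\le4^{-D_k}<64\tau_k$. Lemma~\ref{lem:basic}(a) and induction give $r_k\in\cR$. Let $\E_k$ denote expectation conditional on the first $k-1$ iterations.

The first lemma bounds the variance of $q_k$ in terms of $s_k$, the part of the residual that the scan recovers.

\begin{lemma}\label{lem:var}
For every $k\ge1$, we have $\E_kq_k=\nabla f(x_k)$ and
\[
\E_k\|q_k-\nabla f(x_k)\|^2\le3\Lambda\,\E_k\|s_k\|_*^2,
\qquad
\E_k\|s_k\|_*^2\ge16\tau_k\|r_k\|_*^2 .
\]
\end{lemma}

The block correction $-\frac14d_k$ and the update of $p_k$ together decrease a potential by a multiple of $A_k\|s_k\|_*^2$. This pays for the variance. To define the potential, put $p^*=\nabla f(x^*)$ and write $\bar f-\bar f(x^*)=\phi+\psi$, where
\[
\phi(x)=D_f(x,x^*),\qquad \psi(x)=g(x)-g(x^*)+\ip{p^*,x-x^*}.
\]
Both functions are convex and nonnegative. Let $e_k=p_k-p^*$ and $\bar e_k=e_k+4\mM(w_k-y_k)$, which lie in $\cR$. Set
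\[
\Phi_k=A_k\Big(\phi(w_k)+\psi(y_k)+\tfrac18\|e_k\|_*^2+\tfrac18\|\bar e_k\|_*^2\Big)+B_k,
\qquad B_k=\frac{1+\gamma A_k}2\|v_k-x^*\|^2 .
\]

\begin{lemma}\label{lem:pot}
We have $\Phi_0\le2R^2$ and $\E_k\Phi_k\le\Phi_{k-1}$. Moreover, $A_k(\bar f(y_k)-\bar f(x^*))+2B_k\le2\Phi_k$.
\end{lemma}

It remains to count queries. The number of blocks in a scan can depend strongly on where the scan starts, so we measure scans by the length $t$. Give the scan made of queries $c+1,\dots,c'$ the \emph{charge} $\min\{1,\sqrt{L_*}\,t(c,c')\}$.

\begin{lemma}\label{lem:charge}
Consecutive scans that start at block $1$ and have total charge $C$ use at most $1+2C$ cycles. For $0<\theta<\Lambda$, a scan that stops as soon as its set of blocks satisfies $\lambda(W)\le\theta$ has charge at most $\sqrt{L_*/\theta}$.
\end{lemma}

These three lemmas yield the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:g} and~\ref{as:f}, for every block order and every $k\ge0$, A-SCAN satisfies
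\[
\E[\bar f(y_k)-\bar f(x^*)]+\frac{1+\gamma A_k}{A_k}\,\E\|v_k-x^*\|^2\le\frac{4R^2}{A_k},
\]
where
\[
A_k\ge\frac1\Lambda\max\Big\{\Big(1+\frac k{50}\Big)^2,\ \Big(1+\frac1{24}\sqrt{\frac\gamma\Lambda}\Big)^k\Big\}.
\]
The initialization and the first $k$ iterations use at most $k+2$ cycles on every run. The expected number of cycles is at most
\[
3+\frac{8\ln(e\rho)}{\rho}\,k+128\ln(\Lambda A_k).
\]
In particular, expected error $\epsilon$ is reached within the expected number of cycles \eqref{eq:new}.
\end{theorem}

\paragraph{Deterministic scanning.} Randomness serves only to remove the bias of a truncated scan. Alternatively, one can fix a single threshold and apply the scans to proximal subproblems, whose strong convexity absorbs the bias. The resulting guarantee holds for every comparison point, as does that of A-CODER.

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{as:g} and~\ref{as:f}, let $\mu=\sqrt{\Lambda L_*}=\Lambda/\rho$. There is a deterministic cyclic method whose $k$th iterate, $k\ge1$, is computed in $O(k\ln(e\rho))$ cycles and satisfies
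\[
\bar f(y_k)-\bar f(u)\le\frac{2\mu\|u-x_0\|^2}{k^2}\qquad\text{for all }u\in\dom g .
\]
If $\gamma>0$, restarting it gives error $\epsilon$ in $O\big((1+\sqrt{\mu/\gamma})\ln(e\rho)\,\chi\big)$ cycles.
\end{theorem}

\section{Lower Bound for Every Order}\label{sec:lower}

Lower bounds of order $1/K^2$ require a dimension that grows with $K$. We therefore \emph{lift} the problem. The variable becomes $X\in\R^{d\times n}$, the norm $\|X\|$ is the Frobenius norm, and block $j$ consists of the corresponding rows. Smoothness is measured by $\|X\|^2_\mM=\operatorname{tr}(X^T\mM X)$, that is, by the matrix $\mM\otimes\mI_n$. By Lemma~\ref{lem:basic}(c), lifting preserves every $\lambda(W)$. So the upper bounds apply with the same $\Lambda$ and $L_*$.

In the next theorem the method may be randomized, may know $\mM$ and $g$, and receives the value of $f$ with each block gradient.

\begin{theorem}\label{thm:lower}
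Fix a nonzero $\mM\succeq0$, an ordered partition into blocks, an integer $K\ge1$, and $\gamma\ge0$. Let $g(X)=\frac\gamma2\|X\|^2$. For all sufficiently large $n$ and every cyclic method that uses at most $K$ cycles, there is a convex $(\mM\otimes\mI_n)$-smooth function $f$ with the following property. The function $\bar f$ has a minimizer $X^*\ne0$, and with probability at least $0.9$ the output $\hat X$ satisfies
\[
\bar f(\hat X)-\bar f(X^*)\ge
\begin{cases}
\dfrac{L_*\|X^*\|^2}{400K^2}&\text{if }\gamma=0,\\[10pt]
\dfrac{\gamma\|X^*\|^2}{16}\exp\big(-164K\sqrt{\gamma/L_*}\big)&\text{if }\gamma>0.
\end{cases}
\]
\end{theorem}

The hard function is a chain with one link for each step of a repeated shortest path. The direction of a link vanishes on the blocks strictly inside its step, so the method cannot discover it before the step ends. The weights make the chain behave like a uniform chain of the same total length.

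By Markov's inequality, with probability at least $1/2$ both the error and the cost of A-SCAN are within four times their expected bounds. The two theorems can thus be compared at a fixed budget. For $\gamma=0$ and $\epsilon$ below a small constant times $L_*R^2$, the term $\chi$ in \eqref{eq:new} is dominated. The optimal number of cycles on the lifted classes then lies between
\[
\Omega\big(\sqrt{L_*/\epsilon}\,R\big)\qquad\text{and}\qquad O\big(\ln(e\rho)\sqrt{L_*/\epsilon}\,R\big).
\]
For $0<\gamma\le L_*$ and small $\epsilon$, the bounds again differ by $O(\ln(e\rho))$. Finally, the partition with a single block has $L_*=\Lambda$. So Theorem~\ref{thm:lower} also contains the lower bound for full-gradient methods stated in the introduction.

\section{Discussion}\label{sec:disc}

The value of a cyclic order is governed by how quickly consecutive blocks expose the directions of high curvature. The constant $L_*$ measures this. It can be computed from $O(m^2)$ Schur complements by dynamic programming, without querying $f$.

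The results have four limitations. First, the bounds differ by $\ln(e\rho)\le1+\ln m$, and we have not determined whether this factor is necessary. Second, the deterministic method obtains only the square root of the speedup. Third, the lower bound concerns lifted problems; in a fixed dimension, eigenvalue decay can allow faster methods \citep{liu2023}. Fourth, fewer block gradients mean less running time only when they dominate the cost, and when a block gradient at a new point is cheaper than a full gradient. We have not optimized the numerical constants or run experiments.

\appendix

\section{Omitted Proofs for the Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Summing the squares in \eqref{eq:Q} gives $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|_\mQ$. Convolution with a smooth, compactly supported probability density preserves this inequality, convexity, and the Lipschitz constant $L$ of the gradient. Every Hessian $\mH$ of the smoothed function therefore satisfies $0\preceq\mH\preceq L\mI$ and $\mH^2\preceq\mQ$. The square root is operator monotone, so $\mH\preceq\mQ^{1/2}$.

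The function $\varphi(s)=2Ls/(s+L)$ is also operator monotone on $[0,\infty)$, and $\varphi(s)\ge s$ on $[0,L]$. Hence $\mH\preceq\varphi(\mH)\preceq\varphi(\mQ^{1/2})$. Integrate both Hessian bounds along segments and let the support of the density shrink to the origin. The last claims follow from $\varphi(s)\le2\min\{s,L\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) For every $z$,
\[
0\le D_f(y+z,x)\le D_f(y,x)+\ip{\nabla f(y)-\nabla f(x),z}+\tfrac12\|z\|_\mM^2 .
\]
Taking $z\in\ker\mM$ gives membership in $\cR$. Minimizing over $z$ gives the inequality.

(b) The $*$-inner product of $r\in\cR$ with the $i$th column of $\mM$ is the $i$th entry of $r$. So the columns indexed by $W$ have Gram matrix $\mM_{WW}$, and their orthogonal complement consists of the vectors that vanish on $W$. The usual formula for projection onto their span gives $\mM\mS_W$. The inequality follows from \eqref{eq:lambda}.

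(c) The feasible vectors in \eqref{eq:lambda} are $\mM^{1/2}z$, where $\|z\|\le1$ and $z$ is orthogonal to the columns of $\mM^{1/2}$ indexed by $W$. The Euclidean projector onto that subspace is $\Pi=\mI-\mM^{1/2}\mS_W\mM^{1/2}$. Thus $\lambda(W)=\|\mM^{1/2}\Pi\mM^{1/2}\|$.
\end{proof}

\paragraph{The entries of Table~\ref{tab}.} For $\mM=\mI$, every step within $[0,m]$ has length $1$.

For $\mM=\nu\mI+\one\one^T$, eliminating $w<m$ coordinates leaves $\nu\mI+\frac{\nu}{w+\nu}\one\one^T$ in dimension $m-w$. Its norm is $\nu(m+\nu)/(w+\nu)$. A step with $c'-c=j$ therefore satisfies
\[
\frac{t(c,c')^2}{j^2}=\frac{1/j-(1-\nu)/j^2}{\nu(m+\nu)} .
\]
This is concave in $1/j$, so the length per block is smallest at $j=1$ or $j=m$. Both step sizes tile $[0,m]$. Hence $L_*=\max\{(m+\nu)/m^2,\ \nu(m+\nu)/(m-1+\nu)\}$.

In the last two rows, $\lambda(W)=0$ if $W$ meets both $I$ and $J$, and $\lambda(W)=m/2$ otherwise. So $\rho$ is the least number of steps in a path of finite length. It equals $2$ for the grouped order and $m/2$ for the alternating order.

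\section{Omitted Proofs for the Algorithms}

We use the standard proximal gradient inequality \citep[Lemma~2.3]{beck2009}. Let $\Psi=f+\hat g$, where $f$ is convex with a $\Lambda$-Lipschitz gradient and $\hat g$ is proper, closed, and convex. Then $z=\prox_{\hat g/\Lambda}(x-\nabla f(x)/\Lambda)$ satisfies
\begin{equation}\label{eq:pg}
\Psi(z)-\Psi(u)\le\tfrac\Lambda2\big(\|u-x\|^2-\|u-z\|^2\big)\qquad\text{for all }u\in\dom\hat g.
\end{equation}

\subsection{Analysis of A-SCAN}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Put $z_\ell=(\mP_{W_\ell}-\mP_{W_{\ell-1}})r_k$ for $0\le\ell\le D_k$. The sets $W_\ell$ are nested and $\lambda(W_{D_k})=0$. By Lemma~\ref{lem:basic}(b), the vectors $z_\ell$ are $*$-orthogonal and sum to $r_k$. Hence $\E_kq_k=p_{k-1}+r_k=\nabla f(x_k)$.

Let $\alpha_\ell=2^{-\ell}\|z_\ell\|_*$. Since $s_k=\sum_{\ell\le N_k}z_\ell$,
\[
\E_k\|s_k\|_*^2=\sum_\ell\alpha_\ell^2\ge4^{-D_k}\|r_k\|_*^2\ge16\tau_k\|r_k\|_*^2 .
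\]
The vector $z_\ell$ vanishes on $W_{\ell-1}$, and $\lambda(W_{\ell-1})\le16^{-\ell}\Lambda$, including for $\ell=0$. Thus $4^\ell\|z_\ell\|\le\sqrt\Lambda\|z_\ell\|_*$. Bounding the variance by the second moment of $q_k-p_{k-1}$ gives
\[
\E_k\|q_k-\nabla f(x_k)\|^2
\le\Lambda\sum_{\ell,\ell'}4^{-\max\{\ell,\ell'\}}\|z_\ell\|_*\|z_{\ell'}\|_*
=\Lambda\sum_{\ell,\ell'}2^{-|\ell-\ell'|}\alpha_\ell\alpha_{\ell'}
\le3\Lambda\sum_\ell\alpha_\ell^2 .
\]
The last step uses $2\alpha_\ell\alpha_{\ell'}\le\alpha_\ell^2+\alpha_{\ell'}^2$ and $\sum_{i\in\mathbb Z}2^{-|i|}=3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
\emph{Initial value.} Inequality \eqref{eq:pg} gives $\phi(y_0)+\psi(y_0)\le\Lambda R^2/2$. We have $\bar e_0=e_0$, and $\|e_0\|_*^2\le2\phi(y_0)$ by Lemma~\ref{lem:basic}(a). Since $\gamma A_0\le1$, it follows that $\Phi_0\le\frac34R^2+R^2\le2R^2$.

\emph{One iteration.} Write
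\[
h=\nabla\phi(x_k)=r_k+e_{k-1},\qquad \xi=q_k-\nabla f(x_k),\qquad \Delta=v_k-v_{k-1},
\]
so that $q_k-p^*=h+\xi$. The point $v_k$ minimizes $a_k(\ip{q_k,u}+g(u))+\frac{\sigma_k}2\|u-v_{k-1}\|^2$, which is $(1+\gamma A_k)$-strongly convex. Comparing with $u=x^*$ and using convexity of $\psi$, we get
\begin{equation}\label{eq:s1}
A_k\psi(y_k)+B_k\le A_{k-1}\psi(y_{k-1})+B_{k-1}-a_k\ip{h+\xi,v_k-x^*}-\tfrac{\sigma_k}2\|\Delta\|^2 .
\end{equation}

Convexity gives $\phi(x_k)\le\phi(w_{k-1})+\ip{h,x_k-w_{k-1}}$. Lemma~\ref{lem:basic}(a) gives $\phi(x_k)\le\ip{h,x_k-x^*}-\frac12\|h\|_*^2$. Adding these with weights $A_{k-1}$ and $a_k$ yields
\begin{equation}\label{eq:s2}
A_k\phi(x_k)\le A_{k-1}\phi(w_{k-1})+a_k\ip{h,v_{k-1}-x^*}-\tfrac{a_k}2\|h\|_*^2 .
\end{equation}

Next, $w_k=x_k+\tau_k\Delta-\frac14d_k$ and $\|d_k\|_\mM=\|s_k\|_*$. Since $s_k$ is an orthogonal projection of $r_k$ and $e_k=e_{k-1}+s_k$,
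\[
\ip{h,d_k}=\ip{h,s_k}_*=\|s_k\|_*^2+\ip{e_{k-1},s_k}_*
=\tfrac12\big(\|s_k\|_*^2+\|e_k\|_*^2-\|e_{k-1}\|_*^2\big).
\]
Also $\frac12\|w_k-x_k\|_\mM^2\le\Lambda\tau_k^2\|\Delta\|^2+\frac1{16}\|s_k\|_*^2$. Smoothness of $\phi$ therefore gives
\begin{equation}\label{eq:s3}
\phi(w_k)+\tfrac18\|e_k\|_*^2\le\phi(x_k)+\tfrac18\|e_{k-1}\|_*^2+\tau_k\ip{h,\Delta}+\Lambda\tau_k^2\|\Delta\|^2-\tfrac1{16}\|s_k\|_*^2 .
\end{equation}

From $w_k-y_k=(1-\tau_k)(w_{k-1}-y_{k-1})-\frac14d_k$ we obtain $\bar e_k=(1-\tau_k)\bar e_{k-1}+\tau_ke_{k-1}$. Hence
\begin{equation}\label{eq:s4}
\tfrac{A_k}8\|\bar e_k\|_*^2\le\tfrac{A_{k-1}}8\|\bar e_{k-1}\|_*^2+\tfrac{a_k}8\|e_{k-1}\|_*^2 .
\end{equation}

Add \eqref{eq:s1}, \eqref{eq:s2}, $A_k$ times \eqref{eq:s3}, and \eqref{eq:s4}. The inner products with $h$ cancel. Since $\Lambda a_k^2/A_k\le\sigma_k/4$,
\begin{align*}
\Phi_k-\Phi_{k-1}
&\le\tfrac{a_k}4\|e_{k-1}\|_*^2-\tfrac{a_k}2\|h\|_*^2-\tfrac{A_k}{16}\|s_k\|_*^2-a_k\ip{\xi,v_k-x^*}-\tfrac{\sigma_k}4\|\Delta\|^2\\
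&\le\tfrac{a_k}2\|r_k\|_*^2+\tfrac{a_k^2}{\sigma_k}\|\xi\|^2-\tfrac{A_k}{16}\|s_k\|_*^2-a_k\ip{\xi,v_{k-1}-x^*}.
\end{align*}
The second line uses $e_{k-1}=h-r_k$ and Young's inequality. Now take $\E_k$ and apply Lemma~\ref{lem:var}. The last term has mean zero. The first is at most $\frac{A_k}{32}\E_k\|s_k\|_*^2$. Because $a_k^2/\sigma_k=A_{k-1}/(576\Lambda)$, the second has mean at most $\frac{A_k}{192}\E_k\|s_k\|_*^2$. Thus $\E_k\Phi_k\le\Phi_{k-1}$.

\emph{The gap.} Smoothness, Young's inequality, and $\frac12\|\nabla\phi(w_k)\|_*^2\le\phi(w_k)$ give
\[
\phi(y_k)\le2\phi(w_k)+\|y_k-w_k\|_\mM^2 .
\]
Moreover, $\|y_k-w_k\|_\mM^2=\frac1{16}\|\bar e_k-e_k\|_*^2\le\frac18\|\bar e_k\|_*^2+\frac18\|e_k\|_*^2$. Since $\psi\ge0$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Consider a completed cycle, made of queries $im+1,\dots,(i+1)m$, and the scans that meet it. Clip their endpoints to $[im,(i+1)m]$. This gives a path across the cycle, whose length is at least $L_*^{-1/2}$ by periodicity. Clipping shrinks the set of blocks strictly inside a step, so it cannot increase the length of that step. Therefore either one of these scans has charge $1$, or none of their charges is truncated and they sum to at least $1$. Each scan meets at most two cycles. Hence at most $2C$ cycles are completed.

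For the second claim, the scan without its last block has hidden curvature greater than $\theta$. So $t(c,c')<\theta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $A_k$ is deterministic, so the error bound follows from Lemma~\ref{lem:pot}. The geometric lower bound on $A_k$ follows from $a_k\ge\frac1{24}A_{k-1}\sqrt{\gamma/\Lambda}$. For the quadratic one, \eqref{eq:tau} gives
\[
\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{a_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}\ge\frac{1}{24(1+\sqrt{17/16})\sqrt\Lambda}\ge\frac1{50\sqrt\Lambda}.
\]

Initialization takes two cycles, and each iteration takes at most one. Consider iteration $i$. A level $\ell<D_i$ is drawn with probability $\frac34 4^{-\ell}$, and by Lemma~\ref{lem:charge} its charge is at most $\min\{1,4^{\ell+1}/\rho\}$. Level $D_i$ is drawn with probability less than $64\tau_i$ and has charge at most $1$. Splitting the sum at $\ell_0=\lceil\log_4\rho\rceil$ bounds the expected charge by
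\[
\frac{3\ell_0}\rho+4^{-\ell_0}+64\tau_i\le\frac{4\ln(e\rho)}\rho+64\tau_i .
\]
Since $\tau_i=1-A_{i-1}/A_i\le\ln(A_i/A_{i-1})$, Lemma~\ref{lem:charge} gives the stated expectation.

Finally, stop at the first $k$ with $A_k\ge4R^2/\epsilon$. Then $\ln(\Lambda A_k)=O(\chi)$ by \eqref{eq:tau}, and $k=O(1+\min\{\sqrt{\Lambda/\epsilon}\,R,\sqrt{\Lambda/\gamma}\,\chi\})$. Substituting $\sqrt\Lambda/\rho=\sqrt{L_*}$ gives \eqref{eq:new}.
\end{proof}

\subsection{The Deterministic Method}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For a given point $x$, let $\hat g=g+\frac\mu2\|\cdot-x\|^2$ and $\Psi=f+\hat g$, and let $z^*$ minimize $\Psi$.

\emph{Step 1: halving the gap at constant charge.} Let $\bar z\in\dom g$ have gap $\Gamma=\Psi(\bar z)-\Psi(z^*)$. Read $\nabla f(\bar z)$ in a scan of $m$ blocks. Put $y=v=\bar z$ and $\tau=1/(2\sqrt\rho)$. Then repeat the following step $\lceil2/\tau\rceil$ times. At $x'=(1-\tau)y+\tau v$, scan until $\lambda(W)\le\mu/16$, and set
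\begin{align*}
q&=\nabla f(\bar z)+\mP_W\big(\nabla f(x')-\nabla f(\bar z)\big),\\
v^+&=\argmin_u\Big\{\tau\big(\ip{q,u}+\hat g(u)\big)+\tfrac{(1-\tau)\mu}4\|u-v\|^2\Big\},\qquad
y^+=(1-\tau)y+\tau v^+ .
\end{align*}
By Lemma~\ref{lem:charge}, each of these at most $5\sqrt\rho$ scans has charge at most $4/\sqrt\rho$. The total charge is at most $21$.

Let $\eta=\|\nabla f(x')-\nabla f(z^*)\|_*^2$ and $\xi=\nabla f(x')-q$. Optimality of $z^*$ gives $D_f(\bar z,z^*)\le\Gamma$. Lemma~\ref{lem:basic}(a,b) then gives $\|\xi\|^2\le\frac\mu{16}(2\eta+4\Gamma)$. Smoothness, convexity, Lemma~\ref{lem:basic}(a), and $\Lambda\tau^2=\mu/4$ imply
\[
f(y^+)\le(1-\tau)f(y)+\tau\Big(f(z^*)-\tfrac\eta2+\ip{\nabla f(x'),v^+-z^*}\Big)+\tfrac\mu8\|v^+-v\|^2 .
\]
Optimality of $v^+$ and strong convexity imply
\begin{multline*}
\tau\big(\ip{q,v^+-z^*}+\hat g(v^+)-\hat g(z^*)\big)\\
\le\tfrac{(1-\tau)\mu}4\big(\|v-z^*\|^2-\|v^+-v\|^2\big)-\tfrac{(1+\tau)\mu}4\|v^+-z^*\|^2 .
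\end{multline*}
Put $E=\Psi(y)-\Psi(z^*)+\frac\mu4\|v-z^*\|^2$. Add the two inequalities, using convexity of $\hat g$ and $\tau\le\frac12$:
\begin{align*}
E^+&\le(1-\tau)E+\tau\Big(\ip{\xi,v^+-z^*}-\tfrac\mu4\|v^+-z^*\|^2-\tfrac\eta2\Big)\\
&\le(1-\tau)E+\tau\big(\|\xi\|^2/\mu-\eta/2\big)\le(1-\tau)E+\tau\Gamma/4 .
\end{align*}
Initially $E\le\frac32\Gamma$. So the final $y$ has gap at most $(\frac32e^{-2}+\frac14)\Gamma\le\Gamma/2$.

\emph{Step 2: an approximate proximal point.} Take one proximal gradient step for $\Psi$ from $x$. By \eqref{eq:pg}, its gap is at most $\frac\Lambda2\|x-z^*\|^2$. Apply Step~1 $J=\lceil\log_2(16\rho^2)\rceil$ times, reaching a point $\bar z$. Take one more proximal gradient step, from $\bar z$ to $z$, and compute
\[
r=\nabla f(z)-\nabla f(\bar z)+\Lambda(\bar z-z)\in\partial\Psi(z).
\]
By \eqref{eq:pg} with $u=\bar z$,
\[
\|r\|^2\le4\Lambda^2\|z-\bar z\|^2\le8\Lambda\big(\Psi(\bar z)-\Psi(z^*)\big)\le\tfrac{\mu^2}4\|x-z^*\|^2 .
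\]
Strong convexity gives $\|z-z^*\|\le\|r\|/\mu\le\frac12\|x-z^*\|$. Hence $\|r\|\le\mu\|z-x\|$. Equivalently, the vector $b=r-\mu(z-x)\in\partial\bar f(z)$ satisfies
\begin{equation}\label{eq:hpe}
\|b\|^2\le2\mu\ip{b,x-z}.
\end{equation}
The total charge of this step is at most $21J+3=O(\ln(e\rho))$.

\emph{Step 3: the outer loop.} Start with $A_0=0$ and $y_0=v_0=x_0$. Choose $a_k>0$ with $\mu a_k^2=A_k=A_{k-1}+a_k$. Apply Step~2 at $x_k=(A_{k-1}y_{k-1}+a_kv_{k-1})/A_k$, and call its output $(y_k,b_k)$. Set $v_k=v_{k-1}-a_kb_k$. The subgradient inequality and \eqref{eq:hpe} give
\begin{align*}
&A_k\big(\bar f(y_k)-\bar f(u)\big)-A_{k-1}\big(\bar f(y_{k-1})-\bar f(u)\big)
\le A_k\ip{b_k,y_k-x_k}+a_k\ip{b_k,v_{k-1}-u}\\
&\qquad\le-\tfrac{a_k^2}2\|b_k\|^2+a_k\ip{b_k,v_{k-1}-u}
=\tfrac12\|v_{k-1}-u\|^2-\tfrac12\|v_k-u\|^2 ,
\end{align*}
where the term with $A_0$ is omitted. Sum over $k$ and use $A_k\ge k^2/(4\mu)$. Lemma~\ref{lem:charge} bounds the number of cycles. If $\gamma>0$, restarting after every $\lceil4\sqrt{\mu/\gamma}\rceil$ iterations halves the distance to $x^*$ each time. So $O(\chi)$ restarts suffice.
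\end{proof}

\section{Omitted Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the chain.} Repeat a shortest path in \eqref{eq:Lstar} $2K$ times, obtaining $0=c_0<\dots<c_N=2Km$. Put
\[
t_i=t(c_{i-1},c_i),\qquad t_0=0,\qquad T=\sum_{i=1}^Nt_i=\frac{2K}{\sqrt{L_*}} .
\]
Note that $c_{N/2}=Km$ and $\sum_{i>N/2}t_i=T/2$. By \eqref{eq:lambda}, there is $b_i\in\cR$ with $\|b_i\|_*\le1$ and $\|b_i\|=1/t_i$ that vanishes on blocks $c_{i-1}+1,\dots,c_i-1$.

Fix $N$ mutually orthogonal subspaces of $\R^n$, each of dimension $n'=\lfloor n/N\rfloor$. Draw $u_i$ uniformly from the unit sphere of the $i$th subspace, independently. Define $\zeta_i(X)=\sqrt{t_i}\,b_i^TXu_i$ for $i\ge1$, and $\zeta_0=1$. Since the $u_i$ are orthonormal,
\begin{equation}\label{eq:norms}
\sum_{i=1}^N\frac{\zeta_i(X)^2}{t_i}\le\|X\|_\mM^2,
\qquad
\sum_{i=1}^Nt_i\zeta_i(X)^2\le\|X\|^2 .
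\end{equation}
On the span $V$ of the matrices $b_iu_i^T$, the numbers $\zeta_1,\dots,\zeta_N$ are coordinates and the second inequality is an equality.

Let $0<\delta\le\frac1{10(N+1)}$. In Step~5 we decrease $\delta$, independently of $n$ and the $u_i$. Set
\[
h(X)=\sum_{i=1}^N\frac{\big(\zeta_{i-1}(X)-\zeta_i(X)-\delta\big)_+^2}{4(t_{i-1}+t_i)} .
\]
If $X$ changes by $Z$, let $z_i$ be the change in $\zeta_i$, so that $z_0=0$. By Cauchy--Schwarz and \eqref{eq:norms},
\[
\sum_{i=1}^N\frac{(z_{i-1}-z_i)^2}{4(t_{i-1}+t_i)}\le\frac12\sum_{i=1}^N\frac{z_i^2}{t_i}\le\frac12\|Z\|_\mM^2 .
\]
So the convex function $h$ is $(\mM\otimes\mI_n)$-smooth, and $\sqrt{h(X)}\le\sqrt{h(0)}+\|X\|_\mM/\sqrt2$. Since $h(0)\le1/(4t_1)$, we get $h(X)\le1/t_1+\frac34\|X\|_\mM^2$.

\emph{Step 2: making distant queries uninformative.} Put $C=\Lambda T+1/t_1$ and
\[
G(X)=\|X\|_\mM^2-\Lambda T-h(X)\ \ge\ \tfrac14\|X\|_\mM^2-C .
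\]
Let $\omega(s)=\max_{0\le\theta\le1}\{\theta s-C\theta^2/2\}$, and define
\[
f=\tfrac1{10}\big(h+\omega(G)\big).
\]
The function $10f$ is the maximum over $\theta\in[0,1]$ of $(1-\theta)h+\theta(\|X\|_\mM^2-\Lambda T)-C\theta^2/2$. Hence it is convex.

Along a line with direction $Z$, the function $10f$ is continuously differentiable and piecewise polynomial. Its second derivative is almost everywhere
\[
(1-\omega'(G))h''+2\omega'(G)\|Z\|_\mM^2+\omega''(G)(G')^2 .
\]
Here $0\le\omega'\le1$, while $\omega''$ equals $1/C$ on $(0,C)$ and vanishes outside $[0,C]$. From $G''\le2\|Z\|_\mM^2$ and $G\ge-C$ we get $(G')^2\le4(G+C)\|Z\|_\mM^2$. The displayed expression is therefore at most $10\|Z\|_\mM^2$. So $f$ is $(\mM\otimes\mI_n)$-smooth.

We have $f\ge h/10$, with equality when $\|X\|^2\le T$. Call $X$ \emph{distant} if $\|X\|_\mM^2>8C$. Near such a point $G>C$, so $10f=\|X\|_\mM^2-\Lambda T-C/2$. This does not depend on the $u_i$.

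\emph{Step 3: each link stays hidden until its step ends.} We may assume that the method makes exactly $Km$ queries $X_1,\dots,X_{Km}$. Put $X_{Km+1}=\hat X$. Let $f_i$ be defined like $f$, with $h$ replaced by the sum of its first $i$ terms. Consider the auxiliary run in which query $s\in(c_{i-1},c_i]$ is answered using $f_i$.

Fix $i$, and condition on the method's randomness and on all $u_l$ with $l\ne i$. For $s\le c_{i-1}$, the answer does not involve $u_i$. For $c_{i-1}<s<c_i$, the vector $b_i$ vanishes on the queried block. The answer then involves $u_i$ only through the number $\ip{X_s^Tb_i,u_i}$. Thus the points $X_s$ with $s\le c_i$ depend on $u_i$ only through earlier, adaptively chosen linear measurements.

Project the vectors $X_s^Tb_i$, $s\le\min\{c_i,Km+1\}$, onto the $i$th subspace and orthonormalize them in order. Whenever one is dependent on its predecessors, add a new orthogonal direction by a fixed rule. By rotational invariance, the coordinates of $u_i$ in these directions have the law of the first coordinates of a uniform unit vector. So the projection of $u_i$ onto their span has expected squared norm at most $2Km/n'$. Also $\|X_s^Tb_i\|\le\|X_s\|_\mM$.

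By Markov's inequality and a union bound over $i$, for $n$ large enough, independently of the method, the following event has probability at least $0.9$:
\begin{equation}\label{eq:event}
|\zeta_i(X_s)|\le\delta/2\quad\text{for all }i\ge1\text{ and all }s\le\min\{c_i,Km+1\}\text{ such that }X_s\text{ is not distant}.
\end{equation}
On this event, consider a query $s\in(c_{i-1},c_i]$. If it is not distant, every term of $h$ with index above $i$ has zero value and gradient there. If it is distant, $f_i$ and $f$ agree near it, because dropping terms of $h$ only increases $G$. In both cases the auxiliary answer is the true answer for $f$. By induction the two runs coincide.

Averaging over the $u_i$, we can fix them so that, with probability at least $0.9$, either $\hat X$ is distant or
\begin{equation}\label{eq:out}
|\zeta_i(\hat X)|\le\delta/2\qquad\text{for all }i>N/2 .
\end{equation}

\emph{Step 4: the case $\gamma=0$.} Let $X^*\in V$ have all coordinates $\zeta_i=1$. Then $\|X^*\|^2=T$ and $f(X^*)=0$, so $X^*$ is a minimizer. Under \eqref{eq:out}, the positive parts in $h(\hat X)$ sum to at least $1-(N+1)\delta\ge0.9$. Cauchy--Schwarz gives $h(\hat X)\ge0.81/(8T)$, and hence
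\[
f(\hat X)\ge\frac1{100T}=\frac{\|X^*\|^2}{100T^2}=\frac{L_*\|X^*\|^2}{400K^2}.
\]
If $\hat X$ is distant, then $f(\hat X)\ge C/20\ge1/(20T)$, which is larger.

\emph{Step 5: the case $\gamma>0$.} The minimizer $X^*$ of $h/10+g$ lies in $V$. With $\beta_i=20(t_{i-1}+t_i)$, its coordinates minimize
\[
\sum_{i=1}^N\frac{(\zeta_{i-1}-\zeta_i-\delta)_+^2}{2\beta_i}+\frac\gamma2\sum_{i=1}^Nt_i\zeta_i^2 .
\]
This problem does not depend on $n$ or the $u_i$. By strong convexity, its solution is continuous in $\delta$.

For $\delta=0$, start from $\zeta_N>0$ and $J_{N+1}=0$, and recurse backward:
\[
J_i=J_{i+1}+\gamma t_i\zeta_i,\qquad \zeta_{i-1}=\zeta_i+\beta_iJ_i .
\]
Scale so that $\zeta_0=1$. The resulting sequence is positive and strictly decreasing, and it satisfies the optimality conditions. Moreover,
\[
\zeta_{i-1}+J_i/\sqrt\gamma\le(1+\sqrt\gamma\beta_i)(1+\sqrt\gamma t_i)\big(\zeta_i+J_{i+1}/\sqrt\gamma\big).
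\]
Since $\sum_i(\beta_i+t_i)\le41T$, we obtain $1>\zeta_i\ge\kappa:=e^{-41\sqrt\gamma T}$ for all $i\ge1$.

Choose $\delta\le\kappa/2$ so small that all coordinates of $X^*$ lie in $[3\kappa/4,1]$. Then $0<\|X^*\|^2\le T$. By Step~2, $X^*$ also minimizes $f+g$. Under \eqref{eq:out}, inequality \eqref{eq:norms} gives
\[
\|\hat X-X^*\|^2\ge\sum_{i>N/2}t_i\frac{\kappa^2}4=\frac{T\kappa^2}8\ge\frac{\kappa^2}8\|X^*\|^2 .
\]
If $\hat X$ is distant, then $\|\hat X\|^2>8T$, and the same bound holds. Strong convexity now gives $\bar f(\hat X)-\bar f(X^*)\ge\gamma\kappa^2\|X^*\|^2/16$. Since $\kappa^2=\exp(-164K\sqrt{\gamma/L_*})$, the proof is complete.
\end{proof}

\end{document}
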